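# Differentially Private Score Estimation Along the Diffusion Path: Minimax Rates and Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model needs the scores of all noisy versions of its target. Gao, Hung, Wu and Yu (2026) found the minimax rate for privately estimating the noiseless score of a $\xi$-sub-Gaussian distribution whose score is locally $(L,\gamma)$-Hölder. Without privacy, any fixed amount of diffusion makes score estimation nearly parametric. One might therefore expect the cost of $(\alpha,\beta)$-differential privacy to fall to its parametric value $(n\alpha)^{-2}$.

We show that this never happens, and we determine the minimax risk over the same class at every diffusion time. At a fixed time $t>0$, the risk is $n^{-1}+(n\alpha)^{-\theta_t}$ up to subpolynomial factors. The exponent $\theta_t\in[1,2)$ is explicit, varies continuously with $t$, and depends on $\xi$ and $L$. It has up to three phases, and it equals $1$ on an interval of times exactly when $\xi^2L\ge3$. Without smoothness, it becomes a reparametrization of the Ingster–Donoho–Jin detection boundary. One purely private release attains these rates at all times simultaneously. As a consequence, every polynomially small privacy budget has a polynomial cost at some diffusion time, even when it costs nothing for the noiseless score or for sampling.

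## 1 Introduction

### 1.1 Score estimation along the diffusion path

Let $X\sim\rho$ on $\mathbb R^d$, and let $\rho_t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,W$, where $W$ is an independent standard Gaussian vector. A diffusion model generates samples using estimates of the *diffused scores* $\nabla\log\rho_t$. Standard convergence guarantees are stated in terms of the $L^2(\rho_t)$ errors of these estimates (Benton et al., 2024). By Tweedie's formula, the same errors measure how well a noisy observation can be denoised.

### 1.2 Privacy considerations

Gao et al. (2026) study the endpoint $t=0$ under $(\alpha,\beta)$-differential privacy (DP). Over their class $\mathcal P_{\xi,L,\gamma,M}$, the minimax risk is, up to logarithms,

$$\max\big(n^{-2\gamma/(d+2\gamma+2)},\,(n\alpha)^{-2\gamma/(d+\gamma+1)}\big).\tag{1}$$

They also build a private diffusion model with nearly optimal total variation error. In both problems, privacy leaves the rate unchanged once $\alpha\ge n^{-(\gamma+1)/(d+2\gamma+2)}$, and $\xi,L$ affect only constants. Their sampler uses the exact scores of a fitted density, so their analysis does not need to bound the error of the diffused scores. This leaves the following question.

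> *How far can the rate (1) be improved as the diffusion time increases?*

### 1.3 Our contributions

**Minimax rates at every diffusion time.** Up to subpolynomial factors, and uniformly over $t\ge0$, the minimax risk is

$$e^{-2t}\left(\frac1{n\,h_t^{d+2}}+\frac1{(n\alpha)^{\theta_t}\,h_t^{d+1-\gamma}}\right).$$

Here $h_t$ is the noise level, truncated above at $1$ and below at the bandwidth that yields (1). The lower bound allows every $\beta\le\alpha$. The upper bound has $\beta=0$ and uses a single release.

**Phase transitions in the privacy exponent.** We compute $\theta_t$ in closed form. It comes from an inequality that bounds the influence of one record on the diffused density by a power of the target density at that record. We construct densities in the class that attain this power.

**Consequences for diffusion models.** At time $t=1/\log n$, privacy multiplies the risk by $1/\alpha$, up to logarithms. We also find the minimax rate of the time-integrated score error. In dimension one, it can be polynomially larger than the squared total variation rate of Gao et al. (2026).

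### 1.4 Other related works

**Non-private score estimation.** Wibisono et al. (2024) treat sub-Gaussian targets with Lipschitz scores. Zhang et al. (2024) bound diffused score errors under sub-Gaussianity alone. Dou et al. (2024) find sharp rates at all noise levels for compactly supported densities bounded away from zero. Liu (2026) gives sharp rates from noisy observations under tail constraints. At a fixed noise level, the non-private sub-Gaussian rate is $1/n$ up to logarithms, whatever the variance proxy.

**Private and robust score estimation.** The closest work is Gao et al. (2026). Bhattacharjee and Auddy (2026) give pointwise private bounds for the noiseless score in their study of modes. Do and Alabi (2026) optimize Gaussian mechanisms for releasing a denoiser. For compactly supported mixing laws, Jung and Gao (2026) show that contaminating an $\epsilon$ fraction of the noisy observations costs at most $\epsilon^{2-o(1)}$ in denoising regret. We know of no earlier determination of the private minimax rate at positive times for the classes considered here.

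**Exponents that depend on the signal-to-noise ratio.** Such exponents occur in sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004) and for smoothed empirical Wasserstein distances (Block et al., 2022). Goldfeld et al. (2020) study the average of the quantity that our Proposition 2 bounds pointwise.

**Borrowed tools.** Our estimator uses dyadic range counts (Dwork et al., 2010; Chan et al., 2011) and standard thresholding of noisy counts. The testing arguments follow Barber and Duchi (2014) and Acharya et al. (2021). Our small-time lower bound moves the perturbed Gaussian family of Gao et al. (2026) into the tail. The interpolation between paraboloids in Proposition 2 is modeled on $C^{1,1}$ extension formulas (Wells, 1973; Azagra et al., 2018).

### 1.5 Organization

Section 2 gives background. Section 3 presents the exponent, the estimator and the minimax bounds. Section 4 applies them to diffusion models, and Section 5 discusses limitations. The appendices contain all proofs.

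### 1.6 Notation

Throughout,

$$\ell=\log n,\qquad \varepsilon=(n\alpha)^{-1}.$$

Constants $C$, and the meaning of "large $n$", depend only on $(d,\gamma,\xi,L,M)$ unless stated otherwise. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both directions hold. We write $a\preceq b$ for $a\le\ell^Cb$, and $a\approx b$ when both directions hold. The density of $\mathsf N(0,vI)$ is $\varphi_v$. For a signed measure $\mu$, we put $\mu F=\int F\,d\mu$. A *box* is a product of intervals.

## 2 Preliminaries

### 2.1 Diffusion models

Put $f_\sigma=\rho*\varphi_{\sigma^2}$ and $s_\sigma=\nabla\log f_\sigma$, with $f_0=\rho$ and $s=s_0$. Time $t$ corresponds to the noise level $\sigma_t=\sqrt{e^{2t}-1}$, since $\nabla\log\rho_t(x)=e^ts_{\sigma_t}(e^tx)$. An estimate $\hat s$ of $s_{\sigma_t}$ therefore gives an estimate of $\nabla\log\rho_t$, whose squared $L^2(\rho_t)$ error is

$$\mathcal L_t(\hat s,\rho)=e^{2t}\int\|\hat s-s_{\sigma_t}\|^2f_{\sigma_t}.\tag{2}$$

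Tweedie's formula reads $s_\sigma(y)=(m(y)-y)/\sigma^2$, where $m(y)=\mathbb E[X\mid X+\sigma W=y]$.

### 2.2 Differential privacy

A mechanism $\mathsf M$ is $(\alpha,\beta)$-DP if $\mathbb P(\mathsf M(\mathcal D)\in S)\le e^\alpha\mathbb P(\mathsf M(\mathcal D')\in S)+\beta$ for all measurable $S$ and all datasets that differ in one record. Post-processing preserves DP. Adding independent Laplace noise of scale $b/\alpha$ to a vector of $\ell_1$-sensitivity $b$ is $(\alpha,0)$-DP (Dwork et al., 2006).

The minimax risk over a class $\mathcal P$ is

$$\mathfrak R_t(\mathcal P)=\inf_{\hat s}\sup_{\rho\in\mathcal P}\mathbb E\,\mathcal L_t(\hat s,\rho),$$

where $\hat s$ ranges over $(\alpha,\beta)$-DP estimators based on $n$ independent draws from $\rho$.

## 3 Differentially private estimation of diffused scores

### 3.1 Problem setup

Let $\mathcal P_{\xi,M}$ contain all laws on $\mathbb R^d$ with $\|\mathbb EX\|\le M$ and $\mathbb Ee^{\langle v,X-\mathbb EX\rangle}\le e^{\xi^2\|v\|^2/2}$ for every $v$. We call $\xi^2$ a variance proxy.

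For $\gamma\in(0,1]$, the class $\mathcal P=\mathcal P_{\xi,L,\gamma,M}$ of Gao et al. (2026) consists of the members of $\mathcal P_{\xi,M}$ that have a positive $C^1$ density and satisfy

$$\|s(x)-s(z)\|\le L\|x-z\|^\gamma\quad\text{whenever }\|x-z\|\le1.$$

We assume throughout that

$$M>0,\qquad\xi^2L>1,\qquad \ell^{d+2}/n\le\alpha\le1,\qquad0\le\beta\le\alpha.$$

The class is empty when $\xi^2L<1$ (Gao et al., 2026, Appendix A). The choice $\alpha=\beta=1$ imposes no privacy constraint, so our results include the non-private problem. Define

$$h_*=\max\big(n^{-1/(d+2\gamma+2)},\,\varepsilon^{1/(d+\gamma+1)}\big),\qquad h_t=\max\big(h_*,\min(\sigma_t,1)\big).$$

For large $n$, we have $1/n\le h_*\le1/\ell$.

### 3.2 The privacy exponent

For $\kappa>1$ and $\tau\ge0$, put

$$k=\kappa-1,\qquad A=\frac2{2+\tau},\qquad B=\frac1{1+\max(\tau,1)}.$$

For $u,\lambda\in[0,1]$, let

$$G(u,\lambda)=A\big(\sqrt{1-u}+\lambda\sqrt{ku}\big)^2+(1-\lambda)(1+Bk\lambda)\,u.$$

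This function is concave in $u$. It is convex in $\lambda$ because $A>B$. By the minimax theorem, we may define

$$g(\kappa,\tau)=\max_u\min_\lambda G=\min_\lambda\max_uG,\qquad\theta_t=2-g(\xi^2L,\,L\sigma_t^2).\tag{3}$$

**Lemma 1 (Three phases).** *We have $A\le g\le\min(1,A\kappa)$, and $g$ is continuous and nonincreasing in $\tau$. Let $\tau_*=\frac12\big(3\kappa-2+\sqrt{9\kappa^2-4\kappa+4}\big)$. For $\tau>0$:*

1. *If $\kappa\ge3$ and $\tau\le\kappa-2$, then $g=1$.*
2. *If $\tau\ge\tau_*$, then $g=2\kappa/(2+\tau)<1$.*
3. *Otherwise, $g$ is the unique root in $(A,1)$ of the quadratic equation*

$$(1-Bk)^2(g-A)=4k(1-g)\big((A-B)g+AB\big).\tag{4}$$

*Moreover, for $\kappa,\kappa'$ in a compact subset of $(1,\infty)$ and all $\tau,\tau'>0$,*

$$|g(\kappa,\tau)-g(\kappa',\tau')|\lesssim|\kappa-\kappa'|+|\log(\tau/\tau')|.\tag{5}$$

*Proof.* See Appendix B.1.

Thus $\theta_t$ rises from $\theta_0=1$ towards $2$ and never reaches it. For example, take $\xi^2L=4$. Then $\theta_t=1$ for $L\sigma_t^2\le2$, and $\theta_t$ is about $1.08$ at $L\sigma_t^2=5$. It equals $3/2$ at $L\sigma_t^2=14$.

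The statistical role of $g$ comes from the quantity

$$\chi_\sigma(x)=\int\frac{\varphi_{\sigma^2}(y-x)^2}{f_\sigma(y)}\,dy,$$

which measures how strongly mass placed at $x$ affects the diffused density.

**Proposition 2 (Influence of one record).** *Let $\rho=e^{-U}$ be a positive $C^1$ density with variance proxy $\xi^2$, whose score grows at most linearly. Suppose that for some $\Delta\ge0$ and all $x,z$,*

$$|U(z)-U(x)-\langle\nabla U(x),z-x\rangle|\le\tfrac L2\|z-x\|^2+\Delta.\tag{6}$$

*Let $\kappa=\xi^2L>1$ and $\tau=L\sigma^2>0$. Then, for every $x$,*

$$\chi_\sigma(x)\le C(1+1/\tau)^{d/2}e^{3\Delta}\big(L^{-d/2}\rho(x)\big)^{-g(\kappa,\tau)},$$

*where $C$ depends only on $d$ and an upper bound for $\kappa$.*

*Proof.* See Appendix B.2.

Informally, privacy leaves an uncertainty of $\min(\rho(x),\varepsilon)$ in the mass near $x$. Its cost is $\min(\rho(x),\varepsilon)^2\rho(x)^{-g}$. This is largest where $\rho(x)=\varepsilon$, and there it equals $\varepsilon^{2-g}$.

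### 3.3 DP score estimator based on range counts

**Step I: Rounding.** Choose $R=C\sqrt\ell$ so that $\mathbb P(\|X\|>R/2)$ and $\mathbb P(\|W\|>R/2)$ are at most $n^{-20}$, uniformly over $\mathcal P_{\xi,M}$. Let $\Omega=[-R,R)^d$ and $J=\lceil20\log_2n\rceil$. Divide $\Omega$ into $2^{Jd}$ equal cubes, and call their centers the *grid*. Discard the observations outside $\Omega$ and move each remaining observation to the center of its cube. Let $\nu_n$ give mass $1/n$ to each resulting point.

**Step II: Private release.** A *dyadic box* is a product of dyadic subintervals of $[-R,R)$, each of some level in $\{0,\dots,J\}$. For every dyadic box $Q$, release $\nu_n(Q)$ plus independent Laplace noise of scale $2(J+1)^d\varepsilon$. Each point of $\Omega$ lies in $(J+1)^d$ dyadic boxes, so this release is $(\alpha,0)$-DP.

Let $\bar\nu$ be a sub-probability measure on the grid that minimizes the largest deviation from the released counts, with ties broken lexicographically. Finding it is a linear program of size $n^{O(d)}$. Put $\eta=\ell^{2d+3}\varepsilon$.

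**Step III: Small noise, $\sigma_t\le\ell^{-1/2}$.** Let $\mathcal W=\{2^jh_t:j=0,1,\dots\}\cap(0,\ell^{-1/2}]$, and define

$$\bar f_w=\bar\nu*\varphi_{w^2},\qquad T(w)=\frac{\ell^2}{nw^{d+2\gamma+2}}+\frac{\ell\eta}{w^{d+\gamma+1}}.$$

Call $w\in\mathcal W$ *accepted at $y$* if $\bar f_w(y)\ge T(w)$, and *rejected* otherwise. For the smallest accepted $w$, let $\hat s_t(y)$ be the projection of $\nabla\log\bar f_w(y)$ onto the centered ball of radius $\ell$. Set $\hat s_t(y)=0$ if no $w$ is accepted or if $\|y\|>2R$.

**Step IV: Large noise, $\sigma_t>\ell^{-1/2}$.** Divide $\Omega$ into dyadic cubes $H$ with side in $(\ell^{-2}/2,\ell^{-2}]$, called *cells*. Let $\hat\nu$ be the restriction of $\bar\nu$ to the cells with $\bar\nu(H)>2\eta$. With $K_y(x)=\varphi_{\sigma_t^2}(y-x)$, put

$$\hat m(y)=\frac{\hat\nu(xK_y)}{\hat\nu K_y},\qquad\hat s_t(y)=\frac{\hat m(y)-y}{\sigma_t^2}.$$

If $\hat\nu=0$, take $\hat m=0$.

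### 3.4 DP minimax risk

**Theorem 3 (Upper bound).** *The whole family $(\hat s_t)_{t\ge0}$ is $(\alpha,0)$-DP. For large $n$, every $\rho\in\mathcal P$ and every $t\ge0$,*

$$\mathbb E\,\mathcal L_t(\hat s_t,\rho)\preceq e^{-2t}\left(\frac1{nh_t^{d+2}}+\frac{\min(\varepsilon,\,\Gamma_n\varepsilon^{\theta_t})}{h_t^{d+1-\gamma}}\right),$$

*where $\Gamma_n=1$ if $\gamma=1$, and $\Gamma_n=e^{C\sqrt{\log n}}$ if $\gamma<1$.*

*Proof.* See Appendix C.1.

**Theorem 4 (Lower bound).** *For large $n$ and every $t\ge0$,*

$$\mathfrak R_t(\mathcal P)\succeq e^{-2t}\left(\frac1{nh_t^{d+2}}+\frac{\varepsilon^{\theta_t}}{h_t^{d+1-\gamma}}\right).$$

*Proof.* See Appendices C.2 and C.3.

The bounds always match up to $n^{o(1)}$. They match up to logarithms when $\gamma=1$, when $t\lesssim1/\ell$, or when $\theta_t=1$. At $t=0$ they reduce to (1).

The dependence on diffusion time persists without any smoothness.

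**Theorem 5 (Sub-Gaussian targets).** *Fix $t>0$ and let $r=\xi^2/\sigma_t^2$. Then*

$$\mathfrak R_t(\mathcal P_{\xi,M})=n^{o(1)}\big(n^{-1}+\varepsilon^{\bar\theta(r)}\big),\qquad\bar\theta(r)=\begin{cases}1,&r\ge1,\\(1+r)^2/(4r),&1/3<r<1,\\2-2r,&r\le1/3.\end{cases}$$

*Proof.* See Appendix C.4.

To recognize this curve, put $x=1/\bar\theta(r)$ and $y=r/\bar\theta(r)$ for $r<1$. Then $y=x-\frac12$ for $x\le\frac34$, and $y=(1-\sqrt{1-x})^2$ for $x>\frac34$. This is the detection boundary of Ingster (1997) and Donoho and Jin (2004).

## 4 Application to diffusion models

### 4.1 When privacy is free

**Corollary 6.** *At $t=1/\ell$, the private minimax risk over $\mathcal P$ is $\approx1/(n\alpha)$, while the non-private risk is $\approx1/n$. If $\xi^2L\ge3$, the same holds for all $t\in[1/\ell,\frac12\log(1+\xi^2-2/L)]$.*

*If $\alpha=n^{-a}$ with $a\in(0,1)$, and $t>0$ is fixed, then $\mathfrak R_t(\mathcal P)=n^{-1+o(1)}$ if and only if $a\le1-1/\theta_t$.*

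*Proof.* See Appendix D.

For the noiseless score, privacy is free when $a\le(\gamma+1)/(d+2\gamma+2)$. In contrast, $1-1/\theta_t\to0$ as $t\downarrow0$. No polynomially small budget is therefore free along the whole path.

### 4.2 Integrated score error

**Corollary 7.** *With the infimum taken over jointly $(\alpha,\beta)$-DP families,*

$$\inf_{(\hat s_t)}\sup_{\rho\in\mathcal P}\mathbb E\int_0^\infty\mathcal L_t(\hat s_t,\rho)\,dt\approx h_*^{2\gamma+2}+\frac1{n\alpha}.$$

*The lower bound $\succeq1/(n\alpha)$ already holds for the integral over $[\ell^{-2}/8,\ell^{-2}/4]$.*

*Proof.* See Appendix D.

The total variation rate of Gao et al. (2026) is $h_*^{\gamma+1}$, up to logarithms. For $d\ge2$, its square matches Corollary 7. For $d=1$ and $\alpha=n^{-a}$ with $1/(2\gamma+3)<a<1$, the term $1/(n\alpha)$ is polynomially larger.

For example, let $d=\gamma=1$ and $\alpha=n^{-1/2}$. Their sampler has error $n^{-1/3}$. The usual bound by the square root of the integrated score error cannot give better than $n^{-1/4}$, for any private estimator.

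## 5 Discussion

The rate (1) improves with diffusion time, but its privacy term never becomes parametric at a fixed time. The obstruction is a region of probability about $1/(n\alpha)$, whose mass a private estimator cannot resolve. The constants $\xi$ and $L$ control how isolated that region can be, which is why they enter the exponent.

Our results concern fixed dimension, and the logarithmic factors are not optimized. In particular, we do not improve the logarithms of Gao et al. (2026) at $t=0$. For $\gamma<1$, we do not know whether the factor $\Gamma_n$ is needed. As in (1), the privacy term matters polynomially only when $\alpha$ decreases with $n$.

## Appendix A. Technical lemmas

The first lemma is a product form of the Koksma–Hlawka inequality.

**Lemma 8.** *Let $\mu$ be a signed measure on a bounded box $\prod_jI_j$, with $|\mu(Q)|\le D$ for every box $Q$. If $F(x)=\prod_jF_j(x_j)$ with each $F_j\in C^1(\mathbb R)$, then*

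$$|\mu F|\le D\prod_j\Big(\sup_{I_j}|F_j|+\int_{I_j}|F_j'|\Big).$$

*Proof.* Let $a_j=\inf I_j$, and write $F_j(x_j)=F_j(a_j)+\int_{I_j}F_j'(z)\mathbf 1\{z\le x_j\}\,dz$. Expand the product and apply Fubini's theorem. ∎

The next proof uses the perturbation device of Holley and Stroock (1987).

**Lemma 9.** *If $\rho$ has variance proxy $v$, and a probability density satisfies $\rho'\le b\rho$, then $\rho'$ has variance proxy $bv$.*

*Proof.* For a linear function $V$ of $X$,

$$\log\mathbb Ee^{V-\mathbb EV}=\min_{z\in\mathbb R}\mathbb E\big[e^{V-z}-1-(V-z)\big].$$

The integrand is nonnegative. Replacing $\rho$ by $\rho'$ therefore multiplies the minimum by at most $b$. ∎

**Lemma 10.** *Suppose that $\mathrm{TV}(\rho,\rho')\le\varepsilon/6$ or $\chi^2(\rho'\|\rho)\le1/(2n)$. For any $(\alpha,\beta)$-DP estimator $\hat s$, any functions $a,a'$ and any weighted $L^2$ seminorm,*

$$\mathbb E_\rho\|\hat s-a\|^2+\mathbb E_{\rho'}\|\hat s-a'\|^2\ge\tfrac14\|a-a'\|^2.$$

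*Proof.* Changing one record moves the output law by at most $e^\alpha-1+\beta\le3\alpha$ in total variation. Couple the records maximally. The two output laws are then within $3n\alpha\,\mathrm{TV}(\rho,\rho')$. By Pinsker's inequality, they are also within $\sqrt{n\chi^2(\rho'\|\rho)/2}$.

Under either hypothesis, their common part has mass at least $1/2$. Integrate $\|\hat s-a\|^2+\|\hat s-a'\|^2\ge\frac12\|a-a'\|^2$ against that common part. ∎

**Lemma 11.** *Let $\rho\in\mathcal P$. Then*

$$\|s(x)-s(z)\|\le L(\|x-z\|+1),\qquad\|s(x)\|\lesssim1+\|x\|.\tag{7}$$

*For large $n$, $\|y\|\lesssim\sqrt\ell$ and $0\le w\le\ell^{-1/2}$,*

$$f_w(y)\asymp\rho(y),\qquad\|s_w(y)-s(y)\|\lesssim w^\gamma.$$

*Proof.* Cutting a segment into unit pieces and a remainder gives the first bound in (7). Integration by parts gives $\mathbb Es(X)=0$, and the second bound follows. This argument is from Gao et al. (2026, Appendices A and B).

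By (7), $|\log\rho(y+wz)-\log\rho(y)|\le C\|z\|+\|z\|^2/4$ for large $n$. Integrating against $\varphi_1(z)$ gives $f_w(y)\asymp\rho(y)$. Finally,

$$s_w(y)-s(y)=\mathbb E\big[(s(y+wW)-s(y))\,\rho(y+wW)\big]/f_w(y),$$

and $\|s(y+wz)-s(y)\|\lesssim w^\gamma(1+\|z\|)$. The same bound on the density ratio finishes the proof. ∎

## Appendix B. Properties of the privacy exponent

### B.1 Proof of Lemma 1

We have $G(0,\lambda)=A$, $\max_uG(u,0)=1$ and $\max_uG(u,1)=A\kappa$. These identities give the bounds on $g$. The function $G$ is nondecreasing in $A$ and $B$, and is Lipschitz in $(A,B,k)$ when $k$ lies in a compact subset of $(0,\infty)$. Both $A$ and $B$ are continuous and nonincreasing in $\tau$, and are $1$-Lipschitz in $\log\tau$. This proves continuity, monotonicity and (5).

*Case 1.* The hypothesis is equivalent to $Bk\ge1$. Then

$$G(1,\lambda)=1+(Bk-1)\lambda+(A-B)k\lambda^2\ge1,$$

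so $g=1$.

*Case 2.* The hypothesis is equivalent to $2A\kappa\le1+Bk$. Indeed, this inequality fails for $\tau\le1$, and for $\tau>1$ it reads $\tau^2-(3\kappa-2)\tau-2\kappa\ge0$.

The convex function $G(k/\kappa,\cdot)$ has derivative $2Ak-(1+Bk)k/\kappa\le0$ at $\lambda=1$. Its minimum is therefore $G(k/\kappa,1)=A\kappa$, so $g=A\kappa$. Since $Bk<A\kappa$, the hypothesis also gives $A\kappa<1$.

*Case 3.* Now $Bk<1$ and $2A\kappa>1+Bk$. The difference between the two sides of (4) is a quadratic that is negative at $A$ and positive at $1$. It has exactly one root $z_0$ between them.

The value $\max_uG(u,\lambda)$ is the top eigenvalue of the entrywise nonnegative matrix

$$\begin{pmatrix}A&A\lambda\sqrt k\\A\lambda\sqrt k&Ak\lambda^2+(1-\lambda)(1+Bk\lambda)\end{pmatrix}.$$

For $z>A$, the Schur complement shows that this eigenvalue is at most $z$ exactly when

$$P_z(\lambda):=kD(z)\lambda^2-(1-Bk)\lambda+1-z\le0,\qquad D(z)=\frac{Az}{z-A}-B>0.$$

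Equation (4) says that $P_{z_0}$ has a double root, namely $\lambda_0=(1-Bk)/(2kD(z_0))>0$. Both $D(z)$ and $P_z(\lambda)$ strictly decrease in $z$. Hence $P_z>0$ for $z\in(A,z_0)$, and so $g\ge z_0$.

It follows that $z_0\le A\kappa$, which gives $2kD(z_0)\ge2(A\kappa-Bk)>1-Bk$. Thus $\lambda_0\in(0,1)$, and choosing $\lambda=\lambda_0$ gives $g\le z_0$. ∎

### B.2 Proof of Proposition 2

Translate and rescale so that $\mathbb EX=0$ and $L=1$. The variance proxy is then $\kappa$, and the noise variance is $\tau$. Write $f=\rho*\varphi_\tau$.

**Two paraboloids above $U$.** Take $x=X$ in (6) and average. Integration by parts gives $\mathbb E\nabla U(X)=0$ and $\mathbb E\langle\nabla U(X),X\rangle=d$. Also $\mathbb E\|X\|^2\le d\kappa$, so the entropy $\mathbb EU(X)$ is at most $\frac d2\log(2\pi e\kappa)$. Hence

$$U(z)\le\tfrac12\|z\|^2+\Delta+C.\tag{8}$$

Now fix $x$, and set $p=\nabla U(x)$, $c=x-p$, $a=U(x)+\Delta$ and $b=a-\|p\|^2/2$. By (6),

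$$U(z)\le b+\tfrac12\|z-c\|^2.\tag{9}$$

Inserting (9) into the sub-Gaussian inequality gives $\kappa\|v\|^2/2\ge-b+\langle v,c\rangle+\|v\|^2/2$ for every $v$. The choice $v=c/k$ yields

$$\|c\|^2\le2kb.\tag{10}$$

**A lower bound on $f$.** We claim that, for every $\lambda\in[0,1]$,

$$f(y)\gtrsim\varphi_{1+\tau}\big(y-(1-\lambda)c\big)\exp\Big(-2\Delta-(1-\lambda)b-\tfrac B2\lambda(1-\lambda)\|c\|^2\Big).\tag{11}$$

By (8) and (9), $f(y)\gtrsim e^{-\Delta}\varphi_{1+\tau}(y)$ and $f(y)\ge e^{-b}\varphi_{1+\tau}(y-c)$. If $\tau\ge1$, the geometric mean of these bounds with weights $\lambda$ and $1-\lambda$ gives (11).

If $\tau<1$, put $z_0=z-(1-\lambda)c/2$ and $z_1=z+\lambda c/2$, so that $z=\lambda z_0+(1-\lambda)z_1$. Apply the lower Taylor bound in (6) around $z$ to both points. Then use (8) at $z_0$ and (9) at $z_1$:

$$\begin{aligned}U(z)&\le\lambda U(z_0)+(1-\lambda)U(z_1)+\tfrac18\lambda(1-\lambda)\|c\|^2+\Delta\\&\le\tfrac12\|z-(1-\lambda)c\|^2+(1-\lambda)b+\tfrac14\lambda(1-\lambda)\|c\|^2+2\Delta+C.\end{aligned}$$

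Here $B=1/2$, so convolution again gives (11).

**Conclusion.** Completing the square shows that

$$\int\frac{\varphi_\tau(y-x)^2}{\varphi_{1+\tau}(y-z)}\,dy=\left(\frac{(1+\tau)^2}{\tau(2+\tau)}\right)^{d/2}e^{\|x-z\|^2/(2+\tau)}.$$

Therefore

$$\chi_\sigma(x)\lesssim(1+1/\tau)^{d/2}e^{2\Delta}\exp\Big(\tfrac A2\|p+\lambda c\|^2+(1-\lambda)b+\tfrac B2\lambda(1-\lambda)\|c\|^2\Big).$$

By (10), $0\le b\le a$, so $b=ua$ for some $u\in[0,1]$. Then $\|p\|^2=2a(1-u)$ and $\|c\|^2\le2kua$. The last exponent is thus at most $aG(u,\lambda)$. Minimizing over $\lambda$ bounds it by $ag\le gU(x)+\Delta$. ∎

## Appendix C. Proofs for private estimation of diffused scores

### C.1 Proof of Theorem 3

Privacy follows from Step II and post-processing.

There are $n^{O(d)}$ dyadic boxes. With probability at least $1-n^{-20}$, every Laplace variable is therefore at most $\ell^2$ times its scale in absolute value. The measure $\nu_n$ is feasible in the linear program, and the grid points of any box are partitioned by at most $(2J)^d$ dyadic boxes. On this event, for large $n$,

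$$|(\bar\nu-\nu_n)(Q)|\le4(2J)^d(J+1)^d\ell^2\varepsilon\le\eta\quad\text{for every box }Q.\tag{12}$$

Write $\sigma=\sigma_t$ and $h=h_t$.

**Small noise.** Fix $y$ with $\|y\|\le2R$, and put

$$e_w=|\bar f_w(y)-f_w(y)|+w\|\nabla\bar f_w(y)-\nabla f_w(y)\|.$$

Let $F$ be $\varphi_{w^2}(y-\cdot)$, or $w$ times one of its first partial derivatives. There are three sources of error in $\bar\nu F$.

- Lemma 8 and (12) give $|(\bar\nu-\nu_n)F|\lesssim\eta w^{-d}$.
- If all observations lie in $\Omega$, rounding contributes at most $CRn^{-20}w^{-d-1}$.
- Bernstein's inequality controls the sampling error, since $|F|\lesssim w^{-d}$ and $\rho(F^2)\lesssim w^{-d}f_w(y)$.

Thus, with probability at least $1-n^{-3}$, all $w\in\mathcal W$ satisfy

$$e_w\le C\sqrt{\frac{\ell f_w(y)}{nw^d}}+\frac{C\eta}{w^d}\le\frac{w^{1+\gamma}}8\Big(\sqrt{f_w(y)T(w)}+T(w)\Big).\tag{13}$$

Work on this event. In particular, $e_w\le\frac14\max(f_w(y),T(w))$. A rejected $w$ has $f_w(y)\le\frac43T(w)$. An accepted $w$ has $f_w(y)\ge\frac34T(w)$ and $\bar f_w(y)\ge\frac23f_w(y)$. Lemma 11 gives $f_w(y)\asymp\rho(y)$ and $w\|s_w(y)\|\lesssim1$. Hence, for accepted $w$,

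$$\rho(y)\|\nabla\log\bar f_w(y)-s_w(y)\|^2\lesssim\frac{e_w^2}{w^2f_w(y)}\lesssim w^{2\gamma}T(w).$$

Now let $w$ be the smallest accepted bandwidth. Lemma 11 gives $\|s_w(y)-s_\sigma(y)\|\lesssim w^\gamma$. We claim that

$$\rho(y)\|s_w(y)-s_\sigma(y)\|^2\preceq w^{2\gamma}T(w).$$

If $w=\sigma$, the left side vanishes. If $w=h_*$, then $T(w)\ge1$, while $\rho(y)\asymp f_{\ell^{-1/2}}(y)\preceq1$. Otherwise, $w/2$ was rejected, so $\rho(y)\lesssim T(w)$. This proves the claim.

Projection cannot increase the error, because $\|s_\sigma(y)\|\lesssim\sqrt\ell$. If no bandwidth is accepted, the largest $w\in\mathcal W$ exceeds $\ell^{-1/2}/2$ and is rejected. Then $\rho(y)\|s_\sigma(y)\|^2\preceq w^{2\gamma}T(w)$ as well.

The function $w^{2\gamma}T(w)$ is decreasing, and the exceptional event contributes $\preceq n^{-3}$. Consequently,

$$f_\sigma(y)\,\mathbb E\|\hat s_t(y)-s_\sigma(y)\|^2\preceq h^{2\gamma}T(h)\preceq\frac1{nh^{d+2}}+\frac\varepsilon{h^{d+1-\gamma}}.$$

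Integrate over $\|y\|\le2R$. For $Y=X+\sigma W$, the variable $s_\sigma(Y)=\mathbb E[s(X)\mid Y]$ has a bounded fourth moment. By Cauchy–Schwarz, the region $\|y\|>2R$ contributes $O(n^{-10})$.

Finally, $\theta_t-1\le1-A\le L/(2\ell)$, so $\varepsilon\lesssim\varepsilon^{\theta_t}$. This proves the theorem for small noise.

**Large noise.** Since $\sigma^{-4}\preceq e^{-4t}$ and $h\le1$, it suffices to show that

$$\mathcal E:=\mathbb E\int\|\hat m-m\|^2f_\sigma\preceq n^{-1}+\min(\varepsilon,\Gamma_n\varepsilon^{\theta_t}).$$

Define

$$\mathcal Y=\{y:\|y\|\le(1+\sigma)R,\ f_\sigma(y)\ge n^{-4}(1+\sigma)^{-d}\}.$$

Then $\mathbb P(Y\notin\mathcal Y)\preceq n^{-4}$. Moreover, $\|\hat m\|\le\sqrt dR$ and $\mathbb E\|m(Y)\|^4\lesssim1$. The complement of $\mathcal Y$ and the failure of (12) therefore contribute $\preceq n^{-2}$.

For $y\in\mathcal Y$, we use the identity

$$\hat m(y)-m(y)=\frac{(\hat\nu-\rho)\big((x-\hat m(y))K_y\big)}{f_\sigma(y)},$$

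which also holds when $\hat\nu=0$. It gives

$$f_\sigma(y)\|\hat m(y)-m(y)\|^2\preceq\sum_F\frac{|(\hat\nu-\rho)F|^2}{f_\sigma(y)},$$

where $F$ ranges over $K_y$ and $x_jK_y/R$ for $j\le d$.

On $\Omega$, we have $\|\nabla_x\log K_y\|\lesssim\ell^{3/2}$. Thus $K_y\asymp K_y(x_H)$ on a cell $H$ with center $x_H$. Let $\nu=\mathbb E\nu_n$. The rounding and sampling errors satisfy

$$|(\nu-\rho)F|\preceq n^{-10}\sigma^{-d}\preceq n^{-6}f_\sigma(y),\qquad\mathbb E|(\nu_n-\nu)F|^2\le\frac{\nu(F^2)}n\lesssim\frac{f_\sigma(y)}{n\sigma^d}.$$

Under (12), a retained cell has $\nu_n(H)>\eta$, and a deleted cell has $\nu_n(H)\le3\eta$. In both cases, $|(\hat\nu-\nu_n)(Q)|\le3\min(\nu_n(H),\eta)$ for all boxes $Q\subseteq H$. Applying Lemma 8 on each cell gives

$$|(\hat\nu-\nu_n)F|\lesssim\sum_H\min(\nu_n(H),\eta)\,K_y(x_H).$$

The number of cells is $\preceq1$, and $\mathcal Y$ has volume $\preceq\sigma^d$. For any $g\in[0,1]$, Jensen's inequality gives $\mathbb E\min(\nu_n(H),\eta)^2\le\eta^{2-g}\rho(H)^g$. Combining these bounds,

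$$\mathcal E\preceq\frac1n+\varepsilon^{2-g}\max_H\rho(H)^g\chi_H,\qquad\chi_H=\int_{\mathcal Y}\frac{K_y(x_H)^2}{f_\sigma(y)}\,dy.\tag{14}$$

Inequality (14) uses only $\rho\in\mathcal P_{\xi,M}$. On $\mathcal Y$, we also have

$$f_\sigma(y)\gtrsim\rho(H)K_y(x_H).\tag{15}$$

Hence $\rho(H)\chi_H\lesssim1$, and taking $g=1$ gives $\mathcal E\preceq n^{-1}+\varepsilon$.

For the other bound, note that $\chi_H\le\chi_\sigma(x_H)$, and that $\rho(H)\lesssim\rho(x_H)$ by (7). If $\gamma=1$, then (6) holds with $\Delta=0$. Proposition 2 and (14) give $\mathcal E\preceq n^{-1}+\varepsilon^{\theta_t}$.

If $\gamma<1$, then (7) bounds the left side of (6) by $\frac L2\|z-x\|^2+L\|z-x\|$. So (6) holds with $L(1+\ell^{-1/2})$ in place of $L$, and with $\Delta=L\sqrt\ell/2$. By (5), this changes $g$ by $O(\ell^{-1/2})$. Since $\varepsilon\ge1/n$, the total additional factor is at most $e^{C\sqrt\ell}$. ∎

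### C.2 Proof of Theorem 4 for $\sigma_t\le1/\ell$

Apply the following lemma with $h=h_t$.

**Lemma 12.** *For large $n$ and each $h\in[h_*,1/\ell]$, there is a prior on $\mathcal P$ with the following property. For every $t$ with $\sigma_t\le h$, every $(\alpha,\beta)$-DP estimator has Bayes risk*

$$\mathbb E\,\mathcal L_t\succeq\frac1{nh^{d+2}}+\frac\varepsilon{h^{d+1-\gamma}}.$$

*Proof.* Fix $v\in(1/L,\xi^2)$. Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Let $K$ be a large constant, and put

$$w=Kh,\qquad p=c_K\max\big(n^{-1}h^{-(d+2\gamma+2)},\,\varepsilon h^{-(d+\gamma+1)}\big),$$

where $c_K\le\varphi_v(0)$ is small depending on $K$. The maximum lies in $[1/n,1]$. For large $n$, there is therefore a point $x_0$ with $\varphi_v(x_0)=p$ and $\|x_0\|\lesssim\sqrt\ell$.

Let $Q$ be a cube centered at $x_0$ whose side is a multiple of $w$ in $[\ell^{-1/2}/2,\ell^{-1/2}]$. Then $\varphi_v\asymp p$ on $Q$. Divide $Q$ into cubes $Q_i=x_i+[0,w)^d$. For each bit vector $\omega$, define

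$$\rho_\omega\propto\varphi_ve^{V_\omega},\qquad V_\omega(x)=a_0w^{1+\gamma}\sum_i\omega_i\psi\big((x-x_i)/w\big).$$

We have $\|\nabla V_\omega\|\lesssim a_0w^\gamma$ and $\|\nabla^2V_\omega\|\lesssim a_0w^{\gamma-1}$. For a small constant $a_0$, the $\gamma$-Hölder constant of $\nabla V_\omega$ is thus at most $L-1/v$. The ratio $\rho_\omega/\varphi_v$ tends to $1$ uniformly. Hence the means tend to zero, and Lemma 9 gives $\rho_\omega\in\mathcal P$ for large $n$.

If $\omega,\omega'$ differ only in bit $i$, then

$$\mathrm{TV}(\rho_\omega,\rho_{\omega'})\lesssim pw^{d+\gamma+1},\qquad\chi^2(\rho_{\omega'}\|\rho_\omega)\lesssim pw^{d+2\gamma+2}.$$

For small $c_K$, one hypothesis of Lemma 10 holds. The noiseless scores $s^\omega,s^{\omega'}$ have squared $L^2(Q_i)$ distance $\asymp w^{d+2\gamma}$. Summing over $i$ and averaging over uniform $\omega$ gives

$$\mathbb E\int_Q\|\hat s-s^\omega\|^2\ge c_0w^{2\gamma}|Q|,$$

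where $c_0>0$ does not depend on $K$.

For $\sigma\le h$, Lemma 11 gives $f^\omega_\sigma\asymp p$ and $\|s^\omega_\sigma-s^\omega\|^2\le Ch^{2\gamma}$ on $Q$, with $C$ independent of $K$. Choose $K$ so that $c_0K^{2\gamma}\ge4C$. Then

$$\mathbb E\int_Q\|\hat s-s^\omega_\sigma\|^2\ge\big(\tfrac12c_0w^{2\gamma}-Ch^{2\gamma}\big)|Q|\gtrsim h^{2\gamma}|Q|.$$

The Bayes risk is therefore $\gtrsim ph^{2\gamma}|Q|$, as required. ∎

### C.3 Proof of Theorem 4 for $\sigma_t>1/\ell$

Write $\sigma=\sigma_t$. Here $h_t\ge1/\ell$. By (2), it suffices to bound the minimax value of $\mathbb E\int\|\hat s-s_\sigma\|^2f_\sigma$ from below by $(1+\sigma^2)^{-2}(n^{-1}+\varepsilon^{\theta_t})$, up to logarithms.

For the first term, apply Lemma 10 to $\mathsf N(0,I/L)$ and $\mathsf N(e_1/\sqrt{4Ln},I/L)$. Their diffused scores differ by a constant vector of squared norm $\asymp n^{-1}(1+\sigma^2)^{-2}$. Use the minimum of their diffused densities as the weight. Its integral is at least $1/2$.

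For the second term, we first leave some slack in the constraints. Set

$$L'=L(1-1/\ell),\qquad\kappa=\xi^2L(1-1/\ell)^2,\qquad\tau=L'\sigma^2\gtrsim\ell^{-2}.$$

Let $k,A,B,G,g$ refer to these values. By (5), $\varepsilon^{2-g}\asymp\varepsilon^{\theta_t}$.

Suppose that a density on $\mathbb R$ has mean $o(1)$, variance proxy $\kappa(1+1/\ell)$, and a $(1+1/\ell)$-Lipschitz score. Append $d-1$ independent standard Gaussian coordinates, and divide the resulting vector by $\sqrt{L'}$. Its law belongs to $\mathcal P$ for large $n$.

By Lemma 10, it now suffices to find two such densities on $\mathbb R$ with two properties. They must be within $\varepsilon/6$ in total variation. Their scores at noise variance $\tau$ must have squared distance $\succeq\tau^{-2}\varepsilon^{2-g}$, weighted by the smaller diffused density.

**Distribution construction.** Let $u$ maximize $\min_\lambda G(u,\lambda)$. Put $a=\log(1/\varepsilon)\le\ell$ and $D=8\log\ell$, and define

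$$c=\sqrt{2kua+1},\quad p=\sqrt{2(1-u)a},\quad x_0=c+p,\quad b=\frac{c^2}{2k}+D,\quad S=\frac bc+\frac c4.$$

Let

$$I(z)=S|z|-z^2/4,\qquad\pi(z)=Z^{-1}e^{-I(z)}\mathbf 1\{|z|\le c\},\qquad q=\pi*\varphi_1,$$

where $Z$ normalizes $\pi$. We have $\sqrt D\le S\lesssim\sqrt\ell$ and $Sc\ge1$. Since $0\le I(z)\le S|z|$ on $[-c,c]$, it follows that $1/S\le Z\le2c$. Also,

$$I((1-\lambda)c)=(1-\lambda)b+\tfrac14\lambda(1-\lambda)c^2.\tag{16}$$

**The score of $q$ is $1$-Lipschitz.** The number $(\log q)''(x)+1$ is the variance of the density proportional to

$$\exp(-S|z|-z^2/4+xz)\mathbf 1\{|z|\le c\}.$$

A density proportional to $e^{-z^2/4}$ times a log-concave function has variance at most $2$ (Brascamp and Lieb, 1976). Hence $|(\log q)''|\le1$. Since $q$ is even, $|(\log q)'(x)|\le|x|$.

**The density $q$ has variance proxy $\kappa$.** Completing the square gives $(1+v^2)e^{|vz|-kv^2/2}\lesssim(1+z^2)e^{z^2/(2k)}$. We also have $e^{kv^2/2}-1\gtrsim v^2e^{kv^2/2}/(1+v^2)$. Thus, for all real $v,z$,

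$$\cosh(vz)-1\le\tfrac12v^2z^2e^{|vz|}\lesssim(e^{kv^2/2}-1)\,z^2(1+z^2)e^{z^2/(2k)}.\tag{17}$$

Next,

$$I(z)-\frac{z^2}{2k}=|z|\left(\frac Dc+(c-|z|)\Big(\frac14+\frac1{2k}\Big)\right).$$

This is at least $S|z|/2$ for $|z|\le c/2$, and at least $D/2$ for $c/2\le|z|\le c$. Therefore

$$\int z^2(1+z^2)e^{z^2/(2k)}\pi(z)\,dz\lesssim S^{-2}+Sc^5e^{-D/2}\lesssim D^{-1}+\ell^{-1}\to0.$$

By (17) and symmetry, $\pi$ has variance proxy $k$ for large $n$. So $q$ has mean zero and variance proxy $k+1=\kappa$.

**The point $x_0$ has large influence.** Integrate over $z\in[c-1/\ell,c]$ in the definition of $q$. This gives

$$q(x_0)\succeq e^{-b-p^2/2}\succeq\varepsilon.\tag{18}$$

Let $f=q*\varphi_\tau=\pi*\varphi_{1+\tau}$, and define

$$\Phi(y,\lambda)=\frac{(y-(1-\lambda)c)^2}{2(1+\tau)}+(1-\lambda)b+\frac B2\lambda(1-\lambda)c^2-\frac{(y-x_0)^2}\tau.$$

For $y\ge0$, the negative half of $\pi$ contributes no more to $f(y)$ than the positive half. By (16) and $B\le1/2$,

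$$\frac{\varphi_\tau(y-x_0)^2}{f(y)}\succeq\tau^{-1/2}\exp\Big(\min_\lambda\Phi(y,\lambda)\Big).\tag{19}$$

The function $\Phi$ is concave in $y$. It is convex in $\lambda$ because $B\le1/(1+\tau)$. For fixed $\lambda$, its maximum is attained at $y=x_0+\frac\tau{2+\tau}(p+\lambda c)\in[x_0,2x_0]$, and equals

$$\tfrac A2(p+\lambda c)^2+(1-\lambda)b+\tfrac B2\lambda(1-\lambda)c^2\ge aG(u,\lambda)\ge ag.$$

The minimax theorem therefore gives a point $y_0\in[x_0,2x_0]$ with $\min_\lambda\Phi(y_0,\lambda)\ge ag$.

Let $\mathcal I=[y_0,y_0+\sqrt\tau\,\ell^{-2}]$. On $\mathcal I$, the logarithm of the left side of (19) has derivative $O((\sqrt\ell+\sqrt\tau)/\tau)$. Since $\tau\gtrsim\ell^{-2}$, that logarithm varies by $O(1)$. Consequently,

$$\int_{\mathcal I}\frac{\varphi_\tau(y-x_0)^2}{f(y)}\,dy\succeq e^{ag}=\varepsilon^{-g}.\tag{20}$$

**Score separation.** Put $\delta=\ell^{-3}$, and fix a nonzero smooth $\psi:\mathbb R\to[0,1]$ supported in $[0,1]$. For $j\in\{0,1\}$, define

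$$\psi_j(x)=\psi\Big(\frac{x-x_0}\delta-2j\Big),\qquad q_j\propto q\,(1+\zeta\psi_j),\qquad\zeta=\ell^{-8}\min\Big(1,\frac\varepsilon{q(x_0)}\Big).$$

The perturbation changes $(\log q)''$ by $O(\zeta\delta^{-2})=O(\ell^{-2})$, and it changes the mean by $O(\zeta)$. By Lemma 9, $q_j$ has variance proxy $(1+\zeta)\kappa$. Thus $q,q_0,q_1$ all meet the requirements above.

For $x\in[x_0,x_0+3\delta]$ and $y\in\mathcal I$, we have $q(x)\asymp q(x_0)$ and $\varphi_\tau(y-x)\asymp\varphi_\tau(y-x_0)$. Indeed, both logarithmic derivatives in $x$ are $O(\ell^{5/2})$. In particular,

$$\mathrm{TV}(q,q_j)\lesssim\delta\zeta q(x_0)=o(\varepsilon).$$

Let $m$ and $m_j$ be the posterior means under $q$ and $q_j$. A direct calculation gives

$$m_j(y)-m(y)=\frac{\zeta\int(x-m(y))\psi_j(x)q(x)\varphi_\tau(y-x)\,dx}{f(y)+\zeta\int\psi_j(x)q(x)\varphi_\tau(y-x)\,dx}.$$

The denominator is at most $2f(y)$. For each $y$, the point $m(y)$ is at distance at least $\delta/2$ from one of the intervals $[x_0,x_0+\delta]$ and $[x_0+2\delta,x_0+3\delta]$. The factor $x-m(y)$ has constant sign on that interval. Hence, for $y\in\mathcal I$,

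$$\max_j|m_j(y)-m(y)|\gtrsim\delta^2\zeta q(x_0)\frac{\varphi_\tau(y-x_0)}{f(y)}.$$

By (18), $\zeta q(x_0)\succeq\varepsilon$. Squaring, integrating and using (20), we find an index $j$ with

$$\int(m_j-m)^2f\succeq\varepsilon^{2-g}.$$

The two diffused scores differ by $(m_j-m)/\tau$, and both diffused densities are at least $f/2$. So $(q,q_j)$ is the required pair. ∎

### C.4 Proof of Theorem 5

Constants here may depend on $t$. Put

$$\bar g=\min_{\lambda\in[0,1]}\big(1-\lambda+r\lambda(1+\lambda)\big)\in[0,1].$$

The minimizer is $(1-r)/(2r)$ truncated to $[0,1]$, which gives $2-\bar g=\bar\theta(r)$.

**Upper bound.** Let $\mu=\mathbb EX$ and $\sigma=\sigma_t$. Jensen's inequality gives $f_\sigma(y)\ge e^{-dr/2}\varphi_{\sigma^2}(y-\mu)$. Take the geometric mean of this bound and (15), with weights $\lambda$ and $1-\lambda$. A Gaussian integral then yields

$$\chi_H\lesssim\rho(H)^{\lambda-1}\exp\left(\frac{\lambda(1+\lambda)\|x_H-\mu\|^2}{2\sigma^2}\right)$$

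for every cell of positive mass. Cells of zero mass contribute nothing to (14).

The Chernoff bound in the direction $x_H-\mu$ gives $\rho(H)\lesssim\exp(-\|x_H-\mu\|^2/(2\xi^2))$. Optimizing $\lambda$ therefore gives $\rho(H)^{\bar g}\chi_H\lesssim1$. Now apply (14) with $g=\bar g$.

**Lower bound.** The class $\mathcal P_{\xi,M}$ contains $\mathcal P_{\xi,L,1,M}$ for every $L$. As $L\to\infty$, we have $A\to0$, $Ak\to2r$ and $Bk\to r$. Hence $G(u,\lambda)\to u(1-\lambda+r\lambda(1+\lambda))$ uniformly, and $\theta_t\to\bar\theta(r)$. Apply Theorem 4 with an arbitrarily large fixed $L$. ∎

## Appendix D. Proofs for diffusion models

**Proof of Corollary 6.** At $t=1/\ell$, we have $h_t\approx1$ and $\theta_t=1+O(1/\ell)$. Thus $\varepsilon^{\theta_t}\asymp\varepsilon$, and Theorems 3 and 4 give $\mathfrak R_t\approx\varepsilon$. Taking $\alpha=\beta=1$ gives the non-private rate.

If $\xi^2L\ge3$, Lemma 1 gives $\theta_t=1$ throughout the stated interval, and the same argument applies. Finally, for fixed $t>0$ and $\alpha=n^{-a}$, the risk is $n^{-\min(1,(1-a)\theta_t)+o(1)}$. ∎

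**Proof of Corollary 7.** Since $h_t\ge\max(h_*,\min(\sqrt t,1))$, for each fixed $j>0$ we have

$$\int_0^\infty e^{-2t}h_t^{-j}\,dt\preceq1+h_*^{2-j}.$$

Integrating Theorem 3 therefore bounds the risk, up to logarithms, by

$$n^{-1}h_*^{-d}+\varepsilon+\varepsilon h_*^{1+\gamma-d}\lesssim h_*^{2\gamma+2}+\varepsilon.$$

For the lower bound, note that $\sigma_t\le h$ when $t\in[h^2/8,h^2/4]$. The prior in Lemma 12 is the same for all these times. Its integrated Bayes risk is thus

$$\succeq n^{-1}h^{-d}+\varepsilon h^{1+\gamma-d}.$$

Taking $h=h_*$ gives $h_*^{2\gamma+2}$, and taking $h=1/\ell$ gives $\varepsilon$. ∎
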